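# A Resolution Limit for Detecting Multiple Information Sources in Diestel–Leader Networks under the SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Zhu and Ying showed that on a regular tree, one snapshot of an SIR process with several well-separated sources yields estimators within a constant distance of real sources. We study this guarantee when every node has two or more parents, which turns the tree into a vertex-transitive Diestel–Leader graph. As the infection probability $q$ tends to one, a single source is found exactly with a high probability, but two sources have a resolution limit of order $\log^2\frac1{1-q}$. For some pairs at this distance, every algorithm applied to a late snapshot makes an error of the same order with probability nearly $1/2$. Conversely, an algorithm that knows $q$ and the snapshot time recovers, with a high probability, any pair that is a constant factor farther apart. At $q=1$, the worst-case error is linear in time. For every fixed $q$, we also obtain networks of large degree on which one source is located within two hops, while the error for two sources is at least of the order of the squared degree. Finally, for a range of small supercritical $q$ with positive recovery probability, the worst-case error is linear for any number of sources.

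**Index Terms**—Information source detection, multiple information sources, lower bounds, Diestel–Leader graphs

## 1 Introduction

Locating the origin of a disease or a rumor from one snapshot of a network is a basic task in outbreak investigation and in tracing leaks. Its analytical study began with Shah and Zaman [1], who treated one source under the SI model. Under the SIR model, Zhu and Ying [2] showed that on regular trees the Jordan infection center is within a constant distance of the source with a high probability.

Chen, Zhu and Ying [3] extended this guarantee to a known number of sources. They consider a $(g+1)$-regular tree with $g>2$ and $gq>1$, and sources that are more than a large constant $C$ apart. With probability at least $1-\epsilon$, their algorithm places every estimator within a constant $d_\epsilon$ of a real source. For general networks, they propose clustering the infected nodes and solving a single-source problem in each cluster. Multi-source versions of the Jordan center were also studied on trees in [4], and were shown in [5] to give exact detection on Erdős–Rényi graphs under conditions on the degree and the time.

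Fewer lower bounds are known. Detection fails once the whole network is infected [5]. The closest result to ours is due to Spencer and Srikant [6]: on a line, under the continuous-time SI model, two sources cannot be localized on any scale below the size of the infection. On a line, however, even one source cannot be located within a constant distance [7]. A recent survey is [8]. We are not aware of earlier matching bounds for the two-source problem on a network where one source is found exactly.

This paper asks how far the guarantee of [3] extends beyond trees. We give each node $g$ children and $a\ge2$ parents. The resulting Diestel–Leader graph [9] is vertex-transitive, and it still contains the one-time-slot branching processes on which [3] relies. We prove the following.

- As $q\to1$, one source is found exactly, while the best possible error for two sources has order $\log^2\frac1{1-q}$. The separation needed for exact recovery has the same order. At $q=1$ the error is linear in time (Theorems 1 and 2). Thus more reliable spreading makes detection harder.
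- For every fixed $q$, there are vertex-transitive networks on which the two-source error grows at least quadratically in the degree (Theorem 3). In the tree simulations of [3], a larger degree helps.
- For an open set of parameters with $gq>1$, the error is linear in time for every number of sources (Theorem 4).

The two configurations in our lower bound differ by an interchange in the sense of Ryser [10], and ambiguities of this kind for graph distances are the subject of set-resolving problems [11]. The main work is to show that the ambiguity survives the randomness of the infection, and to find the scale at which it disappears. We borrow the idea of routing through random intermediate nodes from Valiant [12], and an antichain argument from Erdős [13]. The exponential tilt used for Theorem 4 is standard in percolation on nonunimodular graphs [14].

## 2 Basic Model

### 2.1 SIR Model

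We use the time-slotted model of [3]. At time $0$ the sources are infected. In each slot, every infected node infects each susceptible neighbor with probability $q\in(0,1]$ and then recovers with probability $p\in[0,1]$.

Equivalently, take independent geometric variables on $\{1,2,\dots\}$: a lifetime $L_u$ with parameter $p$ for each node ($L_u=\infty$ if $p=0$), and $\xi_{uv}$ with parameter $q$ for each directed edge. Let $\tau(u,v)=\xi_{uv}$ if $\xi_{uv}\le L_u$, and $\tau(u,v)=\infty$ otherwise. For a source set $A$, let $T(A,v)$ be the minimum total weight of a path from $A$ to $v$. The snapshot at time $t$ is
$$\mathcal V_I=\{v:\ T(A,v)\le t<T(A,v)+L_v\}.$$

A directed edge is *open* if $\xi_{uv}=1$ and is a *fault* otherwise. Edges are faults independently with probability $\delta=1-q$. Open edges have weight one, and all weights are at least one. We write $\Lambda=\ln(1/\delta)$.

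### 2.2 The Network

A node of $G$ is a pair $v=(h,\eta)$. Here $h=h(v)\in\mathbb Z$ is its *level*, and $\eta=(\eta_i)_{i\in\mathbb Z}$ is a sequence of *symbols*, finitely many of them nonzero, with
$$\eta_i\in\{0,\dots,g-1\}\ \text{ for } i\le h,\qquad \eta_i\in\{0,\dots,a-1\}\ \text{ for } i>h.$$
Nodes on levels $\ell-1$ and $\ell$ are adjacent if their symbols agree off coordinate $\ell$. Such an edge has *index* $\ell$, and a path that crosses it *writes* a symbol at coordinate $\ell$. Moving *down* means moving to a child, so that the level increases. The *$j$-prefix* and *$j$-suffix* of a node are $(\eta_i)_{i\le j}$ and $(\eta_i)_{i>j}$.

Every node has $g$ children and $a$ parents, and $a=1$ gives the tree of [3]. **From now on $a,g\ge2$ are fixed**, and $\Delta=a+g$. For $a=g$, the graph is a Cayley graph of a lamplighter group [15]. Its connected pieces between two fixed levels are generalized fat trees [16].

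We use three elementary facts.

1. Permuting the symbol at coordinate $i$ on all nodes of level $<i$, or on all nodes of level $\ge i$, is an automorphism. Together with the shift, these maps act transitively.
2. The *reflection* $(h,(\eta_i))\mapsto(-h,(\eta_{1-i}))$ is an isomorphism onto the graph with $a$ and $g$ exchanged.
3. For $x$ on level $0$, let $\alpha_x(v),\beta_x(v)$ be the smallest $\alpha,\beta\ge0$ such that $-\alpha\le h(v)\le\beta$ and $v$ agrees with $x$ off the coordinates in $(-\alpha,\beta]$. Then
$$d(x,v)=2\alpha_x(v)+2\beta_x(v)-|h(v)|.\tag{1}$$

Indeed, a path from $x$ to $v$ must visit levels $-\alpha$ and $\beta$. The bound is attained by visiting them in the better order and changing each symbol only when its coordinate is last crossed.

### 2.3 Problem Description

An algorithm sees $\mathcal V_I$ and knows the number $S$ of sources. It returns $S$ nodes, called estimators. As in [3], its *error* is the largest distance from an estimator to the closest real source. Our lower bounds also allow the algorithm to be randomized and to know $p$, $q$ and $t$. We write $P_{A,t}$ for the law of the snapshot and $\|\cdot\|$ for the total variation distance.

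A *Jordan infection center* is a node that minimizes the maximum distance to $\mathcal V_I$. Throughout, $\delta_0>0$ is a sufficiently small constant. It and the constants in $O(\cdot)$ depend only on $a$ and $g$.

## 3 Main Results

### 3.1 A Lower Bound for Two Sources

For $k\ge2$ and $i,j\in\{0,1\}$, let $x_{ij}$ be the node on level $0$ with symbol $i$ at coordinate $1-k$, symbol $j$ at coordinate $k$, and zeros elsewhere. Put
$$A_k=\{x_{00},x_{11}\},\qquad A_k'=\{x_{01},x_{10}\}.$$
By (1), the members of each pair are $4k$ apart, and every node of $A_k$ is at distance $2k$ from every node of $A'_k$.

**Theorem 1.** *Let $p\in[0,1]$ and $c=(100\ln\Delta)^{-2}$.*

*(a) If $0<\delta\le\delta_0$ and $2\le k\le c\Lambda^2$, then*
$$\limsup_{t\to\infty}\|P_{A_k,t}-P_{A'_k,t}\|\le12\sqrt\delta .$$

*(b) If $q=1$, there is $c'=c'(a,g,p)>0$ such that $\|P_{A_k,t}-P_{A'_k,t}\|\to0$ as $t\to\infty$, uniformly over $2\le k\le c't$.*

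No output has error below $k$ for both pairs. So for large $t$, every algorithm has error at least $k$ on one of the two pairs, with probability at least $1/2-7\sqrt\delta$ in case (a) and $1/2-o(1)$ in case (b).

The proof is in Section 4 and has two steps.

1. We split a finite region around the four nodes into two parts and rearrange the randomness by a different automorphism on each part. Both automorphisms exchange $A_k$ and $A'_k$.
2. An infection path that crosses between the parts is broken by this rearrangement. We show that it can always be repaired without loss of time.

The second step is immediate if the region contains no fault, but this covers only $k=O(\Lambda)$. When $k$ is of order $\Lambda^2$, the region contains $\delta^{-\Theta(\Lambda)}$ faults.

### 3.2 An Algorithm for Two Sources

Let $0<\delta\le\delta_0$, $n=\lceil10\Delta\Lambda^2\rceil$ and $b=2n$. A *thinning* of the $g$-ary tree of words keeps each edge independently with probability $q$. For a set $W$ of words of length $n$, let $f(W)$ be the probability that a thinning connects no word of $W$ to the root.

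**Algorithm 1. Projection and Matching** (for $t\ge2b$)

1. Set $h_+=\max_{\mathcal V_I}h-t$ and $h_-=\min_{\mathcal V_I}h+t$. For $j\in\{h_+,h_-\}$, let $\mathcal P(j)$ be the set of $j$-prefixes of infected nodes on levels $\ge j+t$. Let $\mathcal Q(j)$ be the set of $j$-suffixes of infected nodes on levels $\le j-t$.
2. Call a pair of nodes on levels $h_+,h_-$ *consistent* if, for both $j$, its members on levels $\ge j$ have exactly the $j$-prefixes $\mathcal P(j)$, and its members on levels $\le j$ have exactly the $j$-suffixes $\mathcal Q(j)$. If there is only one consistent pair, return it.
3. Otherwise $h_+=h_-$, and two prefixes must be matched to two suffixes. Shift this level to $0$. For a consistent pair $\{x,y\}$, put $\alpha=\alpha_x(y)$ and $\beta=\beta_x(y)$. If $\alpha,\beta\le b$, return either pair. If $\beta\le b<\alpha$, continue in the reflected graph.
4. For each prefix, let $W$ be the set of words found at coordinates $1,\dots,n$ of the infected nodes on level $t$ with that prefix. Set $U=f(W)$.
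5. For each suffix $\sigma$, fix a bit different from $\sigma_b$. Consider the $2^{n-1}$ binary words $u$ of length $b$ that begin with $n$ zeros and end with this bit. Let $V$ be the fraction of them for which some infected node on level $2b-t$ has $0$-suffix $(u,\sigma_{b+1},\sigma_{b+2},\dots)$.
6. Match the prefix with the smaller $U$ to the suffix with the larger $V$, and match the remaining two.

If the snapshot fits none of these cases, the output is arbitrary.

Steps 1 and 2 read the two halves of each source from the fastest infections going down and up. Steps 4 and 5 measure one random number attached to each source twice, once from each half. This number is determined by the faults below the source, so it carries no information when $q=1$.

### 3.3 Performance Analysis

**Theorem 2.** *Let $p\in[0,1]$.*

*(a) If $0\le\delta\le\delta_0$ and there is one source, then with probability at least $1-2\delta$ it is the unique Jordan infection center at every time.*

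*(b) If $0<\delta\le\delta_0$, there are two sources and $t\ge2b$, then the following holds with probability $1-O(\sqrt\delta)$. The two estimators of Algorithm 1 are within distance $2b$ of different sources, and they equal the sources if these are more than $4b$ apart.*

Fix $\epsilon\in(0,1/2)$, and require success with probability $1-\epsilon$ at all large times. Theorems 1 and 2 show that, as $q\to1$, the smallest error that can be guaranteed for all pairs is $\Theta(\log^2\frac1{1-q})$. The same is true of the smallest separation that guarantees exact recovery.

### 3.4 Other Infection Probabilities

Let $G_M$ be obtained by replacing each node of $G$ with $M$ copies and joining all copies of adjacent nodes. It is vertex-transitive and has degree $\Delta M$. We identify each $x_{ij}$ with its first copy.

**Theorem 3.** *Fix $q\in(0,1)$ and $p\in[0,1]$. For all large $M$, the following hold on $G_M$.*

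*(a) With one source, with probability at least $1-2e^{-qM/10}$, every Jordan infection center is within distance two of the source at every time.*

*(b) For $k=\lfloor c(qM/10)^2\rfloor$, we have $\limsup_{t\to\infty}\|P_{A_k,t}-P_{A'_k,t}\|\le12e^{-qM/20}$.*

The last result concerns $G$ with a small $q$. Let $\pi=q/(p+q-pq)$, which is the probability that an edge has finite weight.

**Theorem 4.** *Assume $p>0$, $g>a$ and $2\pi\sqrt{ag}<1$. There is $c''>0$ such that the following holds for every $S\ge1$, every $C$ and all large $t$. For every algorithm there are $S$ sources, pairwise more than $C$ apart, such that with probability at least $1-e^{-c''t}$ every estimator is more than $c''t$ away from every source.*

These assumptions are compatible with $gq>1$. For any $p>0$, one may take $a=2$, $q=2/g$ and $g$ large.

## 4 Proof of Theorem 1

Let $K$ be the union of the four disjoint blocks $\{v:\alpha_{x_{ij}}(v)<k,\ \beta_{x_{ij}}(v)<k\}$. Then $|K|\le\Delta^{5k}$. No edge joins two blocks. An edge leaves $K$ only downward from level $k-1$ or upward from level $1-k$.

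For $v$ in the block of $x_{ij}$, write $\alpha(v)=\alpha_{x_{ij}}(v)$ and $\beta(v)=\beta_{x_{ij}}(v)$. If $x$ is any of the four nodes, then $\alpha_x(v)=\alpha(v)$ when $x$ and $v$ agree at coordinate $1-k$, and $\alpha_x(v)=k$ otherwise. The same holds for $\beta$ and coordinate $k$. If $u,v\in K$ and $v$ is a child of $u$, then
$$\beta(v)=\max\{\beta(u),h(v)\},\qquad\alpha(u)=\max\{\alpha(v),-h(u)\}.\tag{2}$$

Define
$$\phi=2h+\alpha-\beta,\qquad K^+=\{v\in K:\phi(v)\ge0\},\qquad K^-=K\setminus K^+.$$
By (2), $\phi$ changes by at most two along an edge. The nodes of $K$ on level $k-1$ lie in $K^+$, and those on level $1-k$ lie in $K^-$.

**Lemma 5.** *Suppose directed edges are faults independently with probability at most $\delta$, where $0<\delta\le\delta_0$, and let $2\le k\le c\Lambda^2$. With probability at least $1-3\sqrt\delta$, the following holds for all paths simultaneously.*

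*Let $\gamma_0,\dots,\gamma_R$ be a path that starts at $x\in A_k\cup A'_k$. Suppose it has a final stretch $\gamma_{r_0},\dots,\gamma_R$ in $K$ on which $\phi\ge0$, with $\phi(\gamma_{r_0})\le2$ and $h(\gamma_R)=k-1$. Then for some $r\in[r_0,R]$ there is an open path from $x$ to $\gamma_r$ with at most $r$ edges.*

**Proof.** Put $\rho=\lfloor\Lambda/(30\ln\Delta)\rfloor$. We first describe the routes that we will use, then define a likely event, and finally prove the conclusion on that event.

*Routes.* Call a node *simple* if $|h|\le k$, its symbols vanish outside $[1-k,k]$, its symbols at $1-k$ and $k$ are bits, and its other nonzero symbols lie within $6\rho$ consecutive coordinates.

Consider $x\in A_k\cup A'_k$ and $y\in K$ with $h(y)=\beta(y)$. Write $\beta=\beta(y)$, $\alpha^*=\alpha_x(y)$ and $\beta^*=\beta_x(y)$. Let $P$ be the path that goes from $x$ up to level $-\alpha^*$ without changing any symbol, and then down to level $\beta$ writing the symbols of $y$. Let $N(x,y)$ be the set of directed edges with both ends within distance $3\rho$ of $P\cup\{y\}$.

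Let $z$ be $y$ or an ancestor of $y$, on a level $i\ge\max\{\beta-\rho,-\alpha(y)\}$. Thus $z$ agrees with $y$ off $(i,\beta]$. Table 1 defines five random *legs*. Their random bits are uniform, and are independent of each other and of the faults. Legs 3 and 5 end at $z$.

**TABLE 1. The random legs**

| Leg | Start | Motion | Symbols written | $\mu(e)$ |
|---|---|---|---|---|
| 1 | $x$ | down to $\beta^*$ | random bits | $2^{-\ell}$ |
| 2 | end of leg 1 | up to $-\alpha^*$ | those of $z$ at coordinates $>i$, random bits at the others | $2^{-\ell_+-(i-\ell+1)_+}$ |
| 3 | end of leg 2 | down to $i$ | those of $z$ | $2^{-(i-\ell+1)}$ |
| 4 | level $i$ of the descending part of $P$ | down to $\beta^*$ | random bits | $2^{-(\ell-i)}$ |
| 5 | end of leg 4 | up to $i$ | those of $z$ | $2^{-(\ell-i)}$ |

For an edge $e$ of index $\ell$ that a leg can use, $\mu(e)$ is the probability that it does. The exponent counts the random bits that appear in the two ends of $e$.

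An edge of a leg is *light* if $\mu(e)\le2^{-\rho}$, and *heavy* otherwise. The heavy edges of legs 3, 4 and 5 are within distance $\rho$ of $z$ or of $P$, so they belong to $N(x,y)$.

The heavy edges of legs 1 and 2 join simple nodes. For leg 1, this holds because $\ell<\rho$. For leg 2, heaviness gives $\ell<\rho$, $i<\rho$ and $\ell>i-\rho$. Since $i\ge\beta-\rho$ and $\beta\ge0$, it follows that $\beta<2\rho$ and $\ell>-2\rho$. So, apart from coordinates $1-k$ and $k$, all nonzero symbols of both ends lie in $(-2\rho,2\rho)$.

*The event.* We require three properties.

- (G1) All edges between simple nodes are open.
- (G2) Every set $N(x,y)$ contains at most $\rho/16$ faults.
- (G3) For every leg of every triple $(x,y,z)$, the sum of $\mu(e)$ over its light faults is less than $1/8$.

We have $\Delta^{6\rho}\le\delta^{-1/5}$ and $k\le\Lambda^2$. Hence, for small $\delta_0$, (G1) concerns at most $4(2k+1)^2\Delta^{6\rho+1}\le\delta^{-1/2}$ edges. It therefore fails with probability at most $\sqrt\delta$.

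Similarly, $|N(x,y)|\le(3k+2)\Delta^{3\rho+2}\le\delta^{-1/2}$. So (G2) fails with probability at most
$$4\Delta^{5k}\delta^{\rho/32}\le4\exp\Big(\frac{\Lambda^2}{2000\ln\Delta}-\frac{\Lambda^2}{1000\ln\Delta}\Big)\le\sqrt\delta .$$

For (G3), let $X$ be $2^\rho$ times the sum for one leg. It is a sum of independent variables in $[0,1]$. A leg has at most $2k$ edges, so $EX\le2^{\rho+1}k\delta$. Therefore
$$P(X\ge2^\rho/8)\le\exp\big((e-1)EX-2^\rho/8\big)\le\exp(-2^\rho/16).$$
There are at most $20\Delta^{10k}=e^{O(\Lambda^2)}$ legs, and $2^\rho$ grows like a positive power of $1/\delta$. So (G3) also fails with probability at most $\sqrt\delta$.

*The conclusion.* Assume (G1)–(G3), and fix a path as in the lemma. Let $h_0$, $\alpha$ and $\beta$ be the values of $h(\cdot)$, $\alpha(\cdot)$ and $\beta(\cdot)$ at $\gamma_{r_0}$.

If $\alpha+\beta\le4\rho+2$, the shortest path from $x$ to $\gamma_{r_0}$ described after (1) visits only simple nodes. It is open, and we take $r=r_0$.

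Now suppose $\alpha+\beta>4\rho+2$. Since $0\le\phi(\gamma_{r_0})\le2$,
$$-\alpha<h_0<\beta-2\rho.\tag{3}$$
Let $y$ be the first node of the stretch on level $\beta$. By (2), the values $\alpha(\cdot)$ and $\beta(\cdot)$ are constant up to and including the first visit of the stretch to level $-\alpha$ or $\beta$. If that visit were to level $-\alpha$, it would have $\phi=-\alpha-\beta<0$, which is excluded. Hence $\alpha(y)=\alpha$ and $\beta(y)=\beta$. Since $y$ and $\gamma_{r_0}$ lie in one block, they also have the same values $\alpha^*$ and $\beta^*$ of $\alpha_x$ and $\beta_x$.

For a level $j$, give an edge of index $\ell$ the score $2^{-(\ell-j)}$ if $\ell>j$, and $2^{-(j-\ell+1)}$ if $\ell\le j$. Let $\Phi(j)$ be the total score of the faults in $N(x,y)$. Call $j$ *good* if $\Phi(j)<1/4$, and *bad* otherwise. Each fault contributes $2$ to $\sum_j\Phi(j)$. By (G2), at most $\rho/2$ levels are bad.

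Choose a good level $i\in[\beta-\rho,\beta]$. Let $z=\gamma_r$ be the last node on level $i$ in the part of the stretch that ends at $y$. Between $z$ and $y$ the path stays on levels in $[i,\beta]$, so $z$ is $y$ or an ancestor of $y$. By (1),
$$r\ge d(x,\gamma_{r_0})+i-h_0=2(\alpha^*+\beta^*)-|h_0|+i-h_0.\tag{4}$$

**Case 1: $h_0\le0$.** Legs 1, 2 and 3 form a path from $x$ to $z$ of length $2(\alpha^*+\beta^*)+i$, which is at most $r$ by (4). Averaged over the random bits, its number of faults is less than $3/8+\Phi(i)<1$. Indeed, light edges contribute less than $3/8$, the heavy edges of legs 1 and 2 are open, and the heavy edges of leg 3 contribute at most $\Phi(i)$. So some choice of the bits gives an open path.

**Case 2: $h_0>0$.** Now (3) and (4) give $i>\rho$ and
$$r\ge2(\alpha^*+\beta^*)-i+2\rho.\tag{5}$$
Follow $P$ until it descends to level $i$, and then follow legs 4 and 5. This is a path to $z$ of length $2(\alpha^*+\beta^*)-i$. The expected number of faults on legs 4 and 5 is less than $2/8+2\Phi(i)<1$, so they can be chosen open. It remains to avoid the faults of $P$ using at most $2\rho$ additional edges.

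The ascending part of $P$ and the first $\rho$ edges of its descending part join simple nodes, so they are open. Choose a good level $i_0\in[-\alpha^*,-\alpha^*+\rho]$, and consider consecutive good levels $j<j'$ in $[i_0,i]$.

If $j'=j+1$, the descending edge of $P$ between them is open, since otherwise $\Phi(j)\ge1/2$. If $j'>j+1$, we replace this part of $P$ by a bypass. It goes down to $j'$ writing random bits, returns to $j$ writing new random bits, and goes down to $j'$ writing the symbols of $y$. The bypass ends on $P$. It stays in $N(x,y)$, because $j'-j\le\rho/2+1$.

Its three parts use a given edge of index $\ell$ with probabilities at most $2^{-(\ell-j)}$, $2^{-(\ell-j)}$ and $2^{-(j'-\ell+1)}$. Its expected number of faults is therefore at most $2\Phi(j)+\Phi(j')<1$, so it can be chosen open.

The bypass adds $2(j'-j)\le4(j'-j-1)$ edges, which is at most four for each bad level that it skips. In total, at most $2\rho$ edges are added, and (5) completes the proof. □

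We now construct the coupling. Let $\sigma_+$ exchange the symbols $0$ and $1$ at coordinate $k$ on nodes of level $<k$. Let $\sigma_-$ exchange them at coordinate $1-k$ on nodes of level $\ge1-k$. Both are automorphisms, both preserve $K$ and $\phi$, and both exchange $A_k$ and $A'_k$.

Let $\psi$ be the involution that equals $\sigma_+$ on $K^+$, equals $\sigma_-$ on $K^-$, and is the identity off $K$. Call an edge between $K^+$ and $K^-$ a *crossing edge*. The map $\psi$ sends every other edge to an edge. This is because the neighbors of $K^+$ outside $K$ are on level $k$ and are fixed by $\sigma_+$, and similarly for $K^-$.

For each node $u$, define a bijection $\psi_u$ from the neighbors of $u$ to those of $\psi(u)$. Use $\sigma_\pm$ if $u\in K^\pm$, and use $\psi$ if $u\notin K$. Set
$$L'_{\psi(u)}=L_u,\qquad\xi'_{\psi(u)\psi_u(v)}=\xi_{uv}.$$
This rearrangement is an involution and preserves the joint law of the variables. Moreover,
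$$\tau'(\psi(u),\psi(v))=\tau(u,v)\quad\text{for every non-crossing edge }(u,v).\tag{6}$$

Apply Lemma 5 and its reflected version to both families of variables. Reflection changes the signs of $h$ and $\phi$. All four conclusions hold with probability at least $1-12\sqrt\delta$.

**Claim 1.** *On this event, $T'(A'_k,v)=T(A_k,v)$ for every $v\notin K$.*

*Proof of Claim 1.* Suppose $T(A_k,v)<\infty$, and let $\gamma$ be a minimizing path from $x\in A_k$ to $v$. If it has no crossing edge, then by (6), $\psi(\gamma)$ is a path from $A'_k$ to $v$ with the same weight.

Otherwise, suppose that the last crossing edge of $\gamma$ enters $K^+$. It enters at a node with $0\le\phi\le1$. The path then stays in $K^+$ until it leaves $K$ from level $k-1$. Apply Lemma 5, for the primed variables, to $\sigma_+(\gamma)$ stopped just before this exit. We obtain a node $\gamma_r$ of this stretch with
$$T'(A'_k,\psi(\gamma_r))=T'(A'_k,\sigma_+(\gamma_r))\le r.$$
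The first $r$ edges of $\gamma$ have weight at least $r$, and (6) applies to all its later edges. Hence $T'(A'_k,v)\le T(A_k,v)$.

If the last crossing edge enters $K^-$, use $\sigma_-$ and the reflected lemma. The reverse inequality follows by exchanging the two families. □

Since $L'_v=L_v$ off $K$, on this event the two snapshots agree off $K$ at all times. Almost surely, the finite set $K$ eventually contains no infected node if $p>0$, and is eventually fully infected if $p=0$. This proves (a).

If $q=1$, all edges are open, so the conclusion of Lemma 5 holds for every $k$, and so does Claim 1. By (1), every node of $K$ is reached by time $4k$. For $t>4k$, the two snapshots are thus equal if $p=0$. If $p>0$, they differ with probability at most $2\Delta^{5k}(1-p)^{t-4k}$. This proves (b) for a small enough $c'$. □

## 5 Proof of Theorem 2

For $m\ge2$ and $r\ge1/2$, a branching process with offspring law $\mathrm{Bin}(m,r)$ dies out with probability at most $((1-r)/r)^2$, which is the value for $m=2$. The descendants of a node form a $g$-ary tree, and its ancestors form an $a$-ary tree. So with probability at least $1-2\delta$, a given source starts both an infinite open descending path and an infinite open ascending path. Let $\mathcal A$ be the event that every source does so.

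For (a), let the source $x$ be on level $0$. All infected nodes are within distance $t$ of $x$. On $\mathcal A$, a descendant of $x$ on level $t$ and an ancestor of $x$ on level $-t$ are infected at time $t$. A node within distance $t$ of both must be on level $0$, with the $0$-prefix of the first and the $0$-suffix of the second. That node is $x$, which proves (a).

For (b), let the sources be $x$ and $y$, with $h(x)\ge h(y)$.

**Claim 2.** *On $\mathcal A$, we have $h_+=h(x)$ and $h_-=h(y)$, and the pair $\{x,y\}$ is consistent.*

*Proof of Claim 2.* Level $h(x)+t$ is first reached at time $t$, and so is level $h(y)-t$. This gives the first assertion.

A path of at most $t$ edges that ends on a level $\le j-t$ never visits a level greater than $j$. So it starts on a level $\le j$ and preserves the $j$-suffix. Thus every member of $\mathcal Q(j)$ is the $j$-suffix of a source on a level $\le j$.

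Conversely, among such sources with a given $j$-suffix, take one of smallest level. The $t$-th node of its open ascending path is reached by time $t$. By the preceding observation and the choice of the source, it cannot be reached earlier. It is therefore infected at time $t$, and the suffix belongs to $\mathcal Q(j)$. Reflection gives the statement for $\mathcal P(j)$. □

If $h_+>h_-$, then $\mathcal P(h_+)$ gives the $h_+$-prefix of $x$, and $\mathcal Q(h_-)$ gives the $h_-$-suffix of $y$. The latter determines the $h_+$-suffix of $y$. The $h_+$-suffix of $x$ is the other member of $\mathcal Q(h_+)$, or the same member if there is only one. The $h_-$-prefix of $y$ is determined symmetrically. So the consistent pair is unique. It is also unique if $h_+=h_-$ and there is only one prefix or only one suffix.

In the remaining case, both sources are on level $0$ after a shift, their prefixes differ, and their suffixes differ. Then $d(x,y)=2(\alpha+\beta)$. If $\alpha,\beta\le b$, this distance is at most $4b$, and the wrong matching moves each source by $2\beta\le2b$. By reflection, we may therefore assume $\beta>b$. The probabilities below are not conditioned on $\mathcal A$.

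For $s\in\{x,y\}$, let $\mathcal T_s$ be the tree of words written by open descending paths from $s$. Define
$$F_s=f(\{w\in\mathcal T_s:|w|=n\}).$$
The two sources have different prefixes, so $\mathcal T_x$ and $\mathcal T_y$ are independent.

Thinning $\mathcal T_s$ gives a branching process with offspring law $\mathrm{Bin}(g,q^2)$. Let $H$ be its generating function. Its extinction probability $\nu$ satisfies $\nu\le\delta/2$, and $H'(\nu)\le g(2\delta+\nu)\le1/2$. By convexity,
$$P(\text{the process reaches depth }n\text{ and dies out})=\nu-H^{\circ n}(0)\le H'(\nu)^n\le2^{-n}.\tag{7}$$

Let $U_s$ and $V_s$ be the statistics of Steps 4 and 5 for the prefix and suffix of $s$. Let $\theta\ge1/2$ be the probability that a given node starts an open ascending path of length $t-2b$.

**Claim 3.** *We have $E|U_s-F_s|\le2^{-n}$ and $E|V_s-\theta(1-F_s)|\le2^{1-n/2}$.*

*Proof of Claim 3.* The set $W$ in Step 4 consists of the words of length $n$ that have an extension of length $t$ in $\mathcal T_s$. Hence $U_s\ge F_s$. If the thinned process is infinite, it meets $W$. So (7) gives the first bound.

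For a word $u$ in Step 5, let $Y_u$ be the indicator that it is counted. Consider a node on level $2b-t$ with the corresponding suffix. It differs from $s$ at coordinate $b$, so a path to it from $s$ must visit level $b$. Such a path has at least $t$ edges, with equality only if it goes straight down to level $b$ and then straight up. A path from the other source must visit level $\beta>b$, and so has more than $t$ edges.

Thus $Y_u=1$ exactly when both of the following hold.

1. For some $w\in\mathcal T_s$ of length $b$, the path that returns from the corresponding descendant of $s$ to level $0$, writing $u$, is open.
2. The endpoint of this return path, which does not depend on $w$, starts an open ascending path of length $t-2b$.

For fixed $u$, the edges of all possible return paths are in bijection with the edges of the $g$-ary tree of depth $b$. They point upward, so they form a thinning that is independent of $\mathcal T_s$.

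Define $Y'_u$ like $Y_u$, but require in condition 1 only that this thinning connect a word of $\mathcal T_s$ of length $n$ to the root. By (7), $P(Y_u\ne Y'_u)\le2^{-n}$.

The upward edges that determine $Y'_u$ lie on levels $\le n$, and their endpoints carry the second half of $u$. These edge sets are therefore disjoint for different $u$. Given $\mathcal T_s$, the $Y'_u$ are independent with mean $\theta(1-F_s)$. Hence
$$E|V_s-\theta(1-F_s)|\le2^{-n}+\tfrac12\,2^{-(n-1)/2}\le2^{1-n/2}.\qquad\square$$

It remains to show that $F_x$ and $F_y$ are rarely close. Put $j=\lceil2\Lambda/\ln g\rceil$ and $\kappa=\delta^{gj}/4$. Note that $j\le3\Lambda+1<n$.

**Lemma 6.** *$P(|F_x-F_y|<\kappa)=O(\sqrt\delta)$.*

**Proof.** Condition on $\mathcal T_y$ and on all descending edges below $x$ whose index is not $j$. Call a word $w$ of length $j$ *useful* if two conditions hold. First, the initial $j-1$ edges of its path are open. Second, with probability at least $1/2$ over the thinning, $w$ is connected to depth $n$ through edges below it that are both open and kept.

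By Markov's inequality, a word fails to be useful with probability at most $(j-1)\delta+2\nu\le j\delta$. So with probability at least $1-2j\delta$, the number $m$ of useful words is at least $g^j/2\ge\delta^{-2}/2$. Assume this, and condition also on the last edges of the other words of length $j$.

Now $F_x$ is a nonincreasing function of the set of useful words whose last edge is open. Opening the last edge of a useful word $w$ lowers $F_x$ by at least
$$\tfrac12(q\delta^{g-1})^j\ge2\kappa,$$
whatever the states of the other last edges. To see this, consider the thinnings that keep the path to $w$, delete the $(g-1)j$ edges branching off it, and connect $w$ to depth $n$. Such a thinning meets $\mathcal T_x$ at depth $n$ exactly when the last edge of $w$ is open.

Consequently, the configurations with $|F_x-F_y|<\kappa$ form an antichain $\mathcal F$ of subsets of an $m$-element set. The LYM inequality [17] states that $\sum_{B\in\mathcal F}\binom m{|B|}^{-1}\le1$. So the conditional probability of $\mathcal F$ is at most
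$$\max_iP(\mathrm{Bin}(m,q)=i)=O\big((mq\delta)^{-1/2}\big)=O(\sqrt\delta).$$
Since also $2j\delta=O(\sqrt\delta)$, the lemma follows. □

Suppose $|F_x-F_y|\ge\kappa$ and all four errors in Claim 3 are below $\kappa/4$. Then the source with the smaller $F$ has the smaller $U$ and the larger $V$, so Step 6 is correct. By Markov's inequality, one of the four errors is at least $\kappa/4$ with probability at most $32\cdot2^{-n/2}/\kappa$. This is at most $\sqrt\delta$, because $n\ge10\Delta\Lambda^2$ and $\ln(1/\kappa)\le\Delta(3\Lambda+1)\Lambda+\ln4$. Adding $P(\mathcal A^c)\le4\delta$ proves (b). □

## 6 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Call a directed edge $(u,v)$ of $G$ *sound* if the open edges from the copies of $u$ to the copies of $v$ have two properties.

- Every copy of $u$ has out-degree at least $qM/2$, and every copy of $v$ has in-degree at least $qM/2$.
- Every set of at least $qM/2$ copies of $u$ sends an edge to every set of at least $qM/2$ copies of $v$.

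Edges are sound independently. For large $M$, an edge fails to be sound with probability at most
$$2Me^{-qM/8}+4^M(1-q)^{q^2M^2/4}\le e^{-qM/10}.$$

Follow a sound path from any copy of its first node. Open edges reach at least $qM/2$ copies after one step, and more than $M-qM/2$ copies after each later step. By the in-degree condition, they reach all copies from the third step on.

The proof of Theorem 2(a), applied to sound paths, shows that every Jordan center is a copy of the same node of $G$ as the source. This gives (a).

For (b), apply Lemma 5 with sound edges in place of open edges and with $\delta=e^{-qM/10}$. We may assume $k\ge4$. If the node given by the lemma is within distance two of $x$, replace it by the first later node of the stretch at distance three from $x$. By (G1), that node is joined to $x$ by a sound path of length three. So we may assume that the sound path has at least three edges. It then lifts to an open path of the same length between any copies of its endpoints.

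Let $\psi$ and $\sigma_\pm$ act on $G_M$ without changing the copy number. Apply the lemma to the projections of minimizing paths to $G$. Claim 1 and the rest of the proof of Theorem 1(a) then hold as written. □

**Proof of Theorem 4.** Since $p>0$, we can choose $s>0$ so small that $Ee^{sL_u}<\infty$ and $\pi_s=E[e^{s\tau};\tau<\infty]$ satisfies $2\pi_s\sqrt{ag}<1$. Let $\lambda=\frac12\ln(g/a)>0$. Take a set $A$ of $S$ nodes on level $0$ that are pairwise more than $C$ apart.

If $v$ is infected at time $t$, then some self-avoiding path from $A$ to $v$ has finite weight greater than $t-L_v$. The weights along such a path and $L_v$ are independent. Summing over paths gives
$$E\sum_{v\in\mathcal V_I}e^{-\lambda h(v)}\le Se^{-st}\,Ee^{sL_u}\sum_{m\ge0}\pi_s^m(ge^{-\lambda}+ae^{\lambda})^m=C_1Se^{-st}.$$
Here $C_1<\infty$ because $ge^{-\lambda}+ae^\lambda=2\sqrt{ag}$. Put $k=\lfloor st/(4\lambda)\rfloor$. By Markov's inequality, all infected nodes are on levels $\ge2k$ with probability at least $1-C_1Se^{-st/2}$.

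For $w\in\{0,\dots,a-1\}^{2k}$, let $\sigma_w$ be the automorphism that, for each $1\le i\le2k$, adds $w_i$ modulo $a$ to coordinate $i$ on nodes of level $<i$. It fixes every node on a level $\ge2k$. Hence
$$\|P_{\sigma_wA,t}-P_{A,t}\|\le C_1Se^{-st/2}.$$

Let $x\in A$. If $\sigma_wx$ and $\sigma_{w'}x$ are within distance $k$ of one node, then by (1), $w$ and $w'$ agree at all coordinates greater than $k$. So for any $S$ estimators, at most $S^2a^k$ of the $a^{2k}$ words $w$ place a node of $\sigma_wA$ within distance $k$ of an estimator.

Averaging over $w$, we find a source set $\sigma_wA$ for which some estimator is within distance $k$ of a source with probability at most $S^2a^{-k}+C_1Se^{-st/2}$. The theorem follows. □

## 7 Conclusion

We showed that the constant-distance guarantee of [3] does not extend to all vertex-transitive networks with supercritical one-time-slot branching. We also showed that exact detection of one source does not imply accurate detection of two. On Diestel–Leader graphs with $q$ close to one, two sources are told apart through the faults of the infection, and the resolution limit has order $\log^2\frac1{1-q}$.

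The matching upper bound is proved only for two sources, with $q$ and $t$ known, and we have not optimized the constants. We leave open the behavior of $G$ at intermediate values of $q$, upper bounds for more than two sources, and whether the quadratic dependence on the degree in Theorem 3 is sharp.
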